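\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\E{\mathrm{E}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\w{\mathbf{w}}
\def\fv{\mathbf{f}}
\def\gv{\mathbf{g}}
\def\ev{\mathbf{e}}
\def\vv{\mathbf{v}}
\def\I{\mathcal{I}}
\def\Reg{\mathrm{Regret}}
\def\Vio{\mathrm{Violation}}

\begin{document}
\mainmatter
\title{Sleeping Regret Minimization with a Secondary Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In prediction with sleeping experts, the learner is compared with each expert $h$ on the $T_h$ rounds in which that expert is available. Blum and Shao added a secondary loss, which the learner must keep below a threshold on average. An expert that overshoots the threshold by more than $B$ on some interval is put to sleep, and experts are readmitted at the start of each of $N$ phases. They asked whether the sleeping regret can then depend on $T_h$ alone, and whether such regret is compatible with limited switching. We answer both questions affirmatively. Building on the damped multiplier of the Lagrangian exponentially weighted average algorithm, we obtain regret $O(\sqrt{T_h\ln(KT_h)})$ against each of $K$ experts, with no dependence on the horizon $T$, on $N$ or on $B$. The secondary loss exceeds its threshold by $\widetilde O(\sqrt{NT}+NB)$, and a variant for fixed $K$ reduces this to $\widetilde O(\sqrt T+NB)$. Both bounds are optimal up to logarithmic factors, the first for large $K$ and the second for fixed $K$. We also give high probability bounds under bandit feedback.
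\end{abstract}

\section{Introduction}

Many sequential decision systems combine rules that are not always available. A rule may apply to only part of a population, or it may be suspended for a while. These situations are modeled by \textit{sleeping experts}~\cite{blum97,fssw}. In each round the learner follows one of the experts that are awake, and the adversary then reveals their losses. The \textit{sleeping regret} to an expert $h$ compares the learner with $h$ on the $T_h$ rounds in which $h$ is awake. It can be kept near $\sqrt{T_h}$ for all experts at once~\cite{bm,gsv,ls}, so the guarantee is meaningful even for an expert that is rarely awake.

A decision often has a second cost, which is borne by someone else. A recruiter who combines screening rules wants to make few mistakes, while the applicants care mostly about wrongful rejections. Blum and Shao~\cite{bs} formalized this as learning with a \textit{primary} and a \textit{secondary} loss. The learner should have small regret for the first, and should keep the average of the second below a threshold. An auditor suspends any rule whose secondary loss overshoots the threshold by more than $B$ on some interval, and readmits all rules at the start of each of $N$ phases. Even though every available rule is well behaved, the learner may not be, since it can pick up a new overshoot whenever it changes rules.

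The algorithms in~\cite{bs} therefore switch rarely. With readmission, their sleeping regret is of order $\sqrt{BT}$ or $\sqrt{NBT_h}$, and both bounds are vacuous for a rarely awake expert. Blum and Shao left open whether optimal sleeping regret that depends only on $T_h$ is possible. They singled out sleeping regret $o(T_h)$ with limited switching as a question of independent interest. For the case in which no expert ever sleeps, they also left a gap between $O(\sqrt{BT})$ and $\Omega(\sqrt T+B)$.

We approach these questions through the Lagrangian exponentially weighted average (LEWA) algorithm of Mahdavi, Yang and Jin~\cite{myj}, which was designed for a stochastic constraint. LEWA damps its Lagrange multiplier just enough to pay for the instability that the multiplier causes in the weights. This yields one inequality with the regret and a growing function of the violation on the same side. We build such an inequality for every sleeping expert, in such a way that the damping pays the \textit{whole} cost of the constraint. We call the result \textbf{Sleeping LEWA (SLEWA)}.

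Our contributions are 1) an algorithm with sleeping regret $O(\sqrt{T_h\ln(KT_h)})$ and violation $\widetilde O(\sqrt{NT}+NB)$, together with a variant whose violation is $\widetilde O(\sqrt T+NB)$ for fixed $K$; 2) the same sleeping regret with $\widetilde O(\sqrt{NT})$ switches; 3) lower bounds that match these up to logarithmic factors; and 4) a bandit algorithm whose sleeping regret also scales with $\sqrt{T_h}$.\\

\noindent\textbf{Notations.} Bold letters denote vectors, $p(h)$ is a coordinate of $\p$, and $\ev_h$ is a standard basis vector. We write $[K]=\{1,\ldots,K\}$ and $[x]_+=\max\{x,0\}$. The set of distributions supported on $A$ is $\Delta(A)$. We assume $K,T\geq2$ and put $L=\ln(2KT)$. The notation $\widetilde O(\cdot)$ hides powers of $L$.

\section{Statement of the Problem}

There are $K$ experts and $T$ rounds. In round $t$ the learner sees a nonempty set $A_t\subseteq[K]$ of awake experts and chooses $\p_t\in\Delta(A_t)$. It then observes a primary loss $f_t(h)\in[0,1]$ and an excess $g_t(h)\in[-1,1]$ for each $h\in A_t$. The excess is the secondary loss minus the threshold.

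The rounds are divided into at most $N$ consecutive \textit{phases}, and the learner is told when a phase begins. For a given $B\geq1$ we assume the following.
\begin{enumerate}
\item[(A1)] Experts wake up only when a phase begins. That is, $A_{t+1}\subseteq A_t$ if $t$ and $t+1$ lie in the same phase.
\item[(A2)] If an interval $I$ lies within a phase and $h$ is awake throughout $I$, then $\sum_{t\in I}g_t(h)\leq B$.
\end{enumerate}
Every availability pattern satisfies (A1) if we begin a phase whenever some expert wakes up. The losses are otherwise arbitrary.

Let $r_t(h)=\p_t^\top\fv_t-f_t(h)$ for $h\in A_t$, and let $r_t(h)=0$ otherwise. We measure the learner by
\begin{align*}
\Reg_T(h)=\sum_{t=1}^Tr_t(h)\qquad\text{and}\qquad
\Vio_T=\max_{I}\Big[\sum_{t\in I}\p_t^\top\gv_t\Big]_+,
\end{align*}
where $I$ ranges over all intervals of $[T]$. We write $T_h=|\{t:h\in A_t\}|$ and $W_h=\sum_tr_t(h)^2\leq T_h$, and we ignore experts with $T_h=0$.

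The model contains three scenarios of~\cite{bs}, each with $B=O(T^\alpha)$ for a parameter $\alpha\in[0,1]$. In their ``good'' scenario (under their Assumption~2), $N=1$ and all experts stay awake. Their first oracle removes an expert for good once it overshoots, so again $N=1$. Their second oracle also readmits all experts at given times, which begin the phases. They measure the violation only on $I=[T]$. Our question is how small the violation can be when every $\Reg_T(h)$ is of order $\sqrt{T_h}$, which is the best order possible even without a secondary loss.

\section{Related Works}

The closest work is~\cite{bs}. Table~\ref{tab} compares its bounds with ours. That paper also shows that an algorithm depending only on the cumulative losses of the experts cannot improve on $\sqrt{BT}$. SLEWA is outside this class, because its multiplier records the learner's own secondary loss.

\begin{table}[t]
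\centering
\caption{Full information bounds, with logarithmic factors omitted.}\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
& Sleeping regret & Violation\\
\hline
\cite{bs}, with restarts & $\sqrt{NBT_h}$ & $\sqrt{NBT}+KNB$\\
\cite{bs}, without restarts & $\sqrt{BT}$ & $\sqrt{BT}+KNB$\\
Theorem~\ref{thm:main} & $\sqrt{T_h}$ & $\sqrt{NT}+NB$\\
Corollary~\ref{cor:fixed}, fixed $K$ & $\sqrt{T_h}$ & $\sqrt T+NB$\\
\hline
\end{tabular}
\end{table}

With a single loss, sleeping regret bounds in terms of $T_h$ are well known~\cite{bm,gsv,ls}. The unconstrained part of our algorithm is assembled from known pieces, namely the Prod update~\cite{cms}, several learning rates at once~\cite{bm,gsv}, and the weighted entropy regularizer~\cite{bdhn,clw}. Limited switching was studied in~\cite{kv,gvw,at}. Daniely and Mansour~\cite{dm} bound the regret, switching costs included, on every interval. Adding such bounds over the intervals on which an expert is awake loses the square root of their number. For sleeping bandits with a single loss, Nguyen and Mehta~\cite{nm} give per-action bounds that scale with $\sqrt T$.

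Mannor et al.~\cite{mty} showed that, under adversarial constraints, one cannot compete with all actions that are feasible on average. Later work competes with actions that are feasible in every round~\cite{sv} or on every window~\cite{ldpsm}, or with strategies whose spending is close to evenly paced~\cite{blmsx}. The regret bounds in these papers grow with the horizon. Besides the damping of~\cite{myj}, we borrow virtual queues~\cite{neely} and the exponential Lyapunov function of Sinha and Vaze~\cite{sv}. Yu et al.~\cite{yll} combine such a function with a regularized dual update. The new ingredient here is a concave bonus, built from the queues of the experts, through which the multiplier acts on the weights.

\section{Full Information Sleeping Regret Minimization}

One natural approach is to switch rarely and charge $B$ for each switch. But regret $O(\sqrt T)$ requires $\Omega(\sqrt T)$ switches~\cite{gvw,at}, so this only bounds the violation by $O(B\sqrt T)$.

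Another is to run a sleeping experts algorithm on the Lagrangian losses $\fv_t+\lambda_t\gv_t$. The regret to $h$ then contains the term $\sum_t\lambda_tg_t(h)$. For a stochastic constraint and a feasible comparator, this term is nonpositive in expectation. Under (A2) it can be as large as $B$ times the total variation of $\lambda_t$. Moreover, a large multiplier destabilizes the weights of rarely awake experts, which need large learning rates.

We avoid both problems by never adding $\lambda_t\gv_t$ to the cumulative losses. The \textit{current} multiplier is instead applied to a nonnegative bonus that favors experts with short queues. Discarding a nonnegative bonus cannot increase the potential, so the multiplier can be reset in each phase while the regrets are remembered. The analysis produces inequalities of the form
\begin{align}\label{eqn:form}
\Reg_{t-1}(h)+\tfrac12\lambda_t\leq\widetilde O(\sqrt{T_h})\qquad(h\in A_t),
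\end{align}
where $\lambda_t$ is exponential in the damped violation of the current phase. As in~\cite{myj}, the trivial bound $\Reg_{t-1}(h)\geq-T$ then controls the violation.

We now define the two parts of the objective. Let $\I$ be a finite set of \textit{copies} $i=(h,j)$ of the experts. Copy $i$ has a rate $\eta_i\in(0,1]$ and a prior weight $\pi_i>0$, with $\sum_i\pi_i/\eta_i\leq1$. In round $t$ a set $\I_t$ of copies is \textit{live}. It contains at least one copy of each awake expert and no copy of a sleeping one, and it can only shrink within a phase. In this section all copies of awake experts are live. Each copy has a score $X_t(i)$, and the primal function on $\Delta(\I)$ is
\begin{align*}
P_t(\w)=\sum_{i\in\I}w(i)X_t(i)-\sum_{i\in\I}\frac1{\eta_i}\Big(w(i)\ln\frac{w(i)}{\pi_i}-w(i)+\pi_i\Big).
\end{align*}

Each awake expert has a queue $Q_t(h)\geq0$. For parameters $\kappa>0$ and $k\geq\max\{1,\ln K\}$, and for $\q\in\Delta(A_t)$, let
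\begin{align*}
\varphi(\q)=\frac1{48k}\sum_hq(h)^{1+1/k},\qquad
b_t(\q)=\exp\Big(-\kappa\sum_hq(h)Q_t(h)-\varphi(\q)\Big).
\end{align*}
For $\w\in\Delta(\I)$, let $m_t(\w)$ be the total weight of the live copies. Let $\q_t(\w)\in\Delta(A_t)$ give each expert the weight of its live copies divided by $m_t(\w)$. The bonus is
\begin{align*}
\Gamma_t(\w)=m_t(\w)\,b_t(\q_t(\w))\in[0,1],
\end{align*}
with $\Gamma_t(\w)=0$ when $m_t(\w)=0$. Figure~\ref{fig:slewa} gives the algorithm. We will see that each round maximizes a concave function over a simplex. The factor $e^{-\kappa\delta}$ in the last update is the damping.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{tabbing}
\quad\=\quad\=\kill
{\bf SLEWA ($k$, $\kappa$ and $\delta$)}\\
initialize: $X_0(i)=0$ for all $i\in\I$\\
{\bf iterate} $t=1,2,\ldots,T$\\
\>Receive $A_t$. If a phase begins, set $Q_t\equiv0$ and $\lambda_t=1/T$\\
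\>Compute $\w_t=\arg\max_{\w\in\Delta(\I)}\{P_{t-1}(\w)+\lambda_t\Gamma_t(\w)\}$\\
\>Play $\p_t=\q_t(\w_t)$ and observe $\fv_t$ and $\gv_t$\\
\>For live $i=(h,j)$, set $X_t(i)=X_{t-1}(i)+\eta_i^{-1}\ln(1+\eta_ir_t(h))$\\
\>For all other $i$, set $X_t(i)=X_{t-1}(i)$\\
\>For $h\in A_t$, set $Q_{t+1}(h)=[Q_t(h)+g_t(h)]_+$\\
\>Set $\lambda_{t+1}=\max\{1/T,\ \lambda_t\exp(\kappa(\p_t^\top\gv_t-\delta))\}$\\
{\bf end iterate}
\end{tabbing}
\end{minipage}}
\caption{Sleeping LEWA with full information}\label{fig:slewa}
\end{figure}

\begin{theorem}\label{thm:main}
Give each expert $h$ the copies $j=1,\ldots,\lceil\log_2\sqrt T\rceil$, with $\eta_{h,j}=2^{-j}$ and $\pi_{h,j}=4^{-j}/K$. Set
\begin{align*}
k=1+\ln K,\qquad\kappa=\min\Big\{\frac1{24kB},\ \frac1{18k}\sqrt{\frac{NL}T}\Big\},\qquad\delta=324k^2\kappa,
\end{align*}
and let $L_h=\ln(4KT_h)$. On every sequence satisfying \textnormal{(A1)} and \textnormal{(A2)}, SLEWA has
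\begin{align*}
\Reg_T(h)&\leq3\sqrt{W_hL_h}+3L_h\quad\text{for every }h,\text{ and}\\
\Vio_T&\leq54k\sqrt{LNT}+49kLNB.
\end{align*}
\end{theorem}

Since also $\Reg_T(h)\leq T_h$, the first bound gives $\Reg_T(h)\leq6\sqrt{T_h\ln(4KT_h)}$. This answers the question of~\cite{bs} about sleeping regret. Taking $N=1$ and $B=O(T^\alpha)$ also closes the gap in their good scenario. The larger of the two measures is then $\widetilde O(T^{\max\{1/2,\alpha\}})$, which matches their lower bound.

The proof rests on two lemmas, one for each part of the objective. They show that the updated part lies below the tangent plane of the old part at the point played. Neither lemma uses the optimality of that point, which is why they can be added.

\begin{lemma}\label{lem:primal}\textnormal{[Primal Inequality]}
Let $\w_t\in\Delta(\I)$ have positive coordinates, let $\p_t=\q_t(\w_t)$, and let $\fv_t$ be any real vector with $1+\eta_ir_t(h)>0$ for all live $i=(h,j)$. Then for every $\w\in\Delta(\I)$,
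\begin{align*}
P_t(\w)\leq P_{t-1}(\w_t)+\nabla P_{t-1}(\w_t)^\top(\w-\w_t).
\end{align*}
\end{lemma}
\begin{proof}
Put $z_i=\eta_i(X_t(i)-X_{t-1}(i))$. The left side minus the right side equals
\begin{align*}
\sum_i\frac1{\eta_i}\Big(w(i)z_i-w(i)\ln\frac{w(i)}{w_t(i)}+w(i)-w_t(i)\Big).
\end{align*}
The $i$th term is largest at $w(i)=w_t(i)e^{z_i}$. Hence the sum is at most
\begin{align*}
\sum_i\frac{w_t(i)(e^{z_i}-1)}{\eta_i}=m_t(\w_t)\sum_{h\in A_t}p_t(h)r_t(h)=0.\tag*{\qed}
\end{align*}
\end{proof}

Let $D(\q,\p)=\varphi(\q)-\varphi(\p)-\nabla\varphi(\p)^\top(\q-\p)$.

\begin{lemma}\label{lem:dual}\textnormal{[Dual Inequality]}
Suppose that $0\leq\kappa Q_t(h)\leq1/(24k)$ for all $h\in A_t$. Then for all $\p,\q\in\Delta(A_t)$,
\begin{align}
\tfrac12D(\q,\p)&\geq\frac{\|\q-\p\|_1^2}{576k^2},\label{eqn:strong}\\
b_t(\q)\exp\big(\tfrac12D(\q,\p)\big)&\leq b_t(\p)+\nabla b_t(\p)^\top(\q-\p).\label{eqn:tangent}
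\end{align}
In particular, $b_t$ and $\Gamma_t$ are concave.
\end{lemma}
\begin{proof}
Let $\mathbf z\in\Delta(A_t)$ have positive coordinates. Since $\sum_hz(h)^{1-1/k}\leq K^{1/k}\leq3$, the Cauchy--Schwarz inequality gives
\begin{align*}
\vv^\top\nabla^2\varphi(\mathbf z)\vv\geq\frac1{48k^2}\sum_h\frac{v(h)^2}{z(h)^{1-1/k}}\geq\frac{\|\vv\|_1^2}{144k^2}.
\end{align*}
This proves (\ref{eqn:strong}) for interior points. It extends to the boundary because $D$ is continuous.

Write $b_t=e^{-u}$ and $y=\nabla u(\p)^\top(\q-\p)$. The coordinates of $\nabla\varphi(\p)$ lie in $[0,1/(24k)]$, so those of $\nabla u(\p)$ lie in $[0,1/(12k)]$. The coordinates of $\q-\p$ sum to zero, and therefore $|y|\leq\|\q-\p\|_1/(24k)\leq1/12$. By (\ref{eqn:strong}), $y^2\leq D(\q,\p)/2$. Since $u(\q)=u(\p)+y+D(\q,\p)$, we get
\begin{align*}
b_t(\q)e^{D(\q,\p)/2}=b_t(\p)e^{-y-D(\q,\p)/2}\leq b_t(\p)e^{-y-y^2}\leq b_t(\p)(1-y),
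\end{align*}
where we used $\ln(1+x)\geq x-x^2$ for $x\geq-1/2$. This is (\ref{eqn:tangent}).

Thus $b_t$ lies below all of its tangent planes and is concave. The function $\Gamma_t$ is the perspective of $b_t$ composed with a linear map, so it is concave too.\qed
\end{proof}

Under the hypothesis of Lemma~\ref{lem:dual}, the objective defining $\w_t$ is continuous and strictly concave, so $\w_t$ is unique. Its coordinates are positive. Indeed, a step of size $s$ from a boundary point toward the uniform distribution increases $P_{t-1}$ by order $s\ln(1/s)$ as $s\to0$, and by concavity it decreases $\Gamma_t$ by at most $s$.

The next lemma combines the two inequalities and is the precise form of (\ref{eqn:form}). It allows general real inputs and a general multiplier update, since we will use it three times.

\begin{lemma}\label{lem:pot}
Suppose that in every round the inputs satisfy the conditions on $\fv_t$ and $Q_t$ in Lemmas~\ref{lem:primal} and~\ref{lem:dual}. Suppose also that for every $t<T$, either $\lambda_{t+1}=1/T$, or $t$ and $t+1$ lie in the same phase and
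\begin{align}\label{eqn:cond}
0<\lambda_{t+1}\leq\lambda_t\exp\big(\kappa\,\p_{t+1}^\top\gv_t+\tfrac12D(\p_{t+1},\p_t)\big).
\end{align}
Then, with $c_i=1+\eta_i^{-1}\ln(1/\pi_i)$,
\begin{align*}
X_T(i)\leq c_i\quad(i\in\I),\qquad X_{t-1}(i)+\tfrac12\lambda_t\leq c_i\quad(t\leq T,\ i\in\I_t).
\end{align*}
\end{lemma}
\begin{proof}
Let $\Phi_t=P_{t-1}(\w_t)+\lambda_t\Gamma_t(\w_t)$. Since $P_0\leq0$, we have $\Phi_1\leq1/T$. Let $\vv_t=\nabla\Gamma_t(\w_t)$. Its coordinates vanish outside $\I_t$, and for live $i=(h,j)$,
\begin{align*}
v_t(i)=b_t(\p_t)+\nabla b_t(\p_t)^\top(\ev_h-\p_t).
\end{align*}
Hence $\vv_t^\top\w_t=\Gamma_t(\w_t)$, and $\vv_t\geq0$ by (\ref{eqn:tangent}). The optimality of $\w_t$ gives $(\nabla P_{t-1}(\w_t)+\lambda_t\vv_t)^\top(\w-\w_t)\leq0$. Adding Lemma~\ref{lem:primal}, we obtain
\begin{align}\label{eqn:star}
P_t(\w)+\lambda_t\vv_t^\top\w\leq\Phi_t\qquad\text{for all }\w\in\Delta(\I).
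\end{align}

If $\lambda_{t+1}=1/T$, then (\ref{eqn:star}) and $\Gamma_{t+1}\leq1$ give $\Phi_{t+1}\leq\Phi_t+1/T$. Otherwise $A_{t+1}\subseteq A_t$, and $Q_{t+1}(h)\geq Q_t(h)+g_t(h)$ on $A_{t+1}$. By (\ref{eqn:cond}) and (\ref{eqn:tangent}),
\begin{align*}
\lambda_{t+1}b_{t+1}(\p_{t+1})&\leq\lambda_tb_t(\p_{t+1})\exp\big(\tfrac12D(\p_{t+1},\p_t)\big)\\
&\leq\lambda_t\big(b_t(\p_t)+\nabla b_t(\p_t)^\top(\p_{t+1}-\p_t)\big).
\end{align*}
We multiply by $m_{t+1}(\w_{t+1})$ and use $\I_{t+1}\subseteq\I_t$ and $\vv_t\geq0$ to get
\begin{align*}
\lambda_{t+1}\Gamma_{t+1}(\w_{t+1})\leq\lambda_t\sum_{i\in\I_{t+1}}v_t(i)w_{t+1}(i)\leq\lambda_t\vv_t^\top\w_{t+1}.
\end{align*}
In this case (\ref{eqn:star}) gives $\Phi_{t+1}\leq\Phi_t$.

It follows that $\Phi_t\leq1$ for all $t\leq T$, and then $P_T\leq1$ by (\ref{eqn:star}). It remains to evaluate at the vertex $\ev_i$. Because $\sum_{i'}\pi_{i'}/\eta_{i'}\leq1\leq1/\eta_i$, we have $P_t(\ev_i)\geq X_t(i)-\eta_i^{-1}\ln(1/\pi_i)$. For live $i$ we also have $\Gamma_t(\ev_i)\geq e^{-1/(16k)}\geq1/2$.\qed
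\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We first check the hypotheses of Lemma~\ref{lem:pot}. We have $\eta_ir_t(h)\geq-1/2$. By (A1), an expert $h\in A_t$ has been awake since the phase began. Its queue $Q_t(h)$ is the sum of its excesses over a possibly empty interval of that phase. So $Q_t(h)\leq B$ by (A2), and $\kappa Q_t(h)\leq1/(24k)$. Let $d_t=\|\p_{t+1}-\p_t\|_1$. By the AM--GM inequality and (\ref{eqn:strong}),
\begin{align}\label{eqn:damp}
\tfrac32\kappa d_t\leq324k^2\kappa^2+\frac{d_t^2}{576k^2}\leq\kappa\delta+\tfrac12D(\p_{t+1},\p_t).
\end{align}
Within a phase $\p_t^\top\gv_t\leq\p_{t+1}^\top\gv_t+d_t$, so (\ref{eqn:cond}) holds whenever $\lambda_{t+1}\neq1/T$. This is the step that the damping pays for.

\textit{Regret.} Lemma~\ref{lem:pot} and $\ln(1+x)\geq x-x^2$ give, for every rate $\eta$ in the grid,
\begin{align*}
\Reg_T(h)\leq\eta W_h+\frac{\ln(K/\eta^2)}\eta+1.
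\end{align*}
If $W_h\leq4L_h$, then $\eta=1/2$ bounds this by $\sqrt{W_hL_h}+2L_h+1$. Otherwise $\eta^*=\sqrt{L_h/W_h}$ lies in $[1/\sqrt{T_h},1/2)$, and the grid contains some $\eta\in(\eta^*/2,\eta^*]$. For this rate $\ln(K/\eta^2)\leq L_h$, and the right side is at most $3\sqrt{W_hL_h}+1$.

\textit{Violation.} Let $i$ be a live copy with $\eta_i=1/2$. Then $X_{t-1}(i)\geq-3T/2$ and $c_i\leq1+2L$. Lemma~\ref{lem:pot} gives $\lambda_t\leq2+4L+3T\leq8KT$, and hence $\ln(T\lambda_t)\leq2L$. If $[t_1,t_2]$ lies within a phase, the update of the multiplier and $\lambda_{t_1}\geq1/T$ give
\begin{align}\label{eqn:tele}
\kappa\sum_{t=t_1}^{t_2-1}(\p_t^\top\gv_t-\delta)\leq\ln\frac{\lambda_{t_2}}{\lambda_{t_1}}\leq2L.
\end{align}
Round $t_2$ adds at most $1$, and any interval splits into at most $N$ such pieces. Thus
\begin{align*}
\Vio_T\leq N\Big(\frac{2L}\kappa+1\Big)+\delta T.
\end{align*}
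The claim follows from $2NL/\kappa\leq48kLNB+36k\sqrt{LNT}$ and $\delta T\leq18k\sqrt{LNT}$.\qed
\end{proof}

\begin{remark}
With $m$ secondary losses, each satisfying (A2), we add one bonus and one multiplier for each, and replace the floor $1/T$ by $1/(mT)$. The proof of Lemma~\ref{lem:pot} applies to the bonuses term by term. The regret bound is unchanged, and (\ref{eqn:tele}) holds for each loss with $2L+\ln m$ on the right.
\end{remark}

\subsection{A Bound on the Number of Switches}

Now suppose that there is no secondary loss, and that the sets, phases and losses are fixed in advance. The learner follows a random expert $h_t$, and it \textit{switches} when $h_{t+1}\neq h_t$. Switches forced by an expert falling asleep are counted. We control switching by letting the multiplier respond to the movement of $\p_t$.

\begin{theorem}\label{thm:switch}
Under \textnormal{(A1)}, there is an algorithm whose expected sleeping regrets satisfy the bound of Theorem~\ref{thm:main} and whose expected number of switches is at most $54k\sqrt{LNT}+49kLN=\widetilde O(\sqrt{NT})$.
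\end{theorem}
\begin{proof}
Run SLEWA as in Theorem~\ref{thm:main} with $\gv_t=0$ and $B=1$, with one change. Suppose that $t$ and $t+1$ lie in the same phase. Once $A_{t+1}$ is known, let $\p(\lambda)$ be the distribution that would be played in round $t+1$ with multiplier $\lambda$. Choose $\lambda_{t+1}$ to solve
\begin{align*}
\lambda=\max\Big\{\frac1T,\ \lambda_t\exp\Big(\kappa\big(\tfrac12\|\p(\lambda)-\p_t\|_1-\delta\big)\Big)\Big\}.
\end{align*}
The maximizer defining $\p(\lambda)$ is unique and has positive coordinates, so $\p(\lambda)$ is continuous in $\lambda$. The right side is therefore continuous, bounded and at least $1/T$, and a solution exists by the intermediate value theorem.

By (\ref{eqn:damp}), condition (\ref{eqn:cond}) holds whenever $\lambda_{t+1}\neq1/T$. The proof of Theorem~\ref{thm:main} now gives the regret bound, and it gives (\ref{eqn:tele}) with $d_t/2$ in place of $\p_t^\top\gv_t$. Since $d_t/2\leq1$ at the end of a phase, $\sum_{t<T}d_t/2\leq N(2L/\kappa+1)+\delta T$.

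The distributions $\p_t$ are deterministic. As in~\cite{kv,gvw}, we draw $h_{t+1}$ given $h_t$ from a coupling of $\p_t$ and $\p_{t+1}$. With a maximal coupling, $h_t$ has law $\p_t$ and the probability of a switch is $d_t/2$.\qed
\end{proof}

When there are few experts, the factor $\sqrt N$ can be removed from both theorems. The proof is deferred to Appendix~\ref{app:fixed}.

\begin{corollary}\label{cor:fixed}
For fixed $K$, sleeping regret $O(\sqrt{W_h\ln T}+\ln T)$ is attainable with violation $O(\sqrt{T\ln T}+B\ln T+NB)$. In the setting of Theorem~\ref{thm:switch}, it is attainable with $O(\sqrt{T\ln T}+N)$ expected switches. The constants are exponential in $K$.
\end{corollary}

\subsection{A Matching Lower Bound}

The term $NB$ cannot be avoided. If all experts have excess $1$ in the first $\lfloor B\rfloor$ rounds of every phase and $0$ afterwards, then every learner has violation $N\lfloor B\rfloor$, provided the phases are that long. The next theorem shows that the square root term is also necessary, already for $B=1$.

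\begin{theorem}\label{thm:lower}
Let $C\geq1$ and $M=\min\{N,\lfloor K/2\rfloor\}$, and assume $\lfloor T/M\rfloor\geq64C^2$. Suppose that a possibly randomized learner has expected sleeping regret at most $C\sqrt{T_h}$, for every $h$, on every fixed sequence satisfying \textnormal{(A1)} and \textnormal{(A2)} with $B=1$. Then on some such sequence
\begin{align*}
\E\Big[\sum_{t=1}^Tg_t(h_t)\Big]\geq\frac{M\sqrt{\lfloor T/M\rfloor}}{64C},
\end{align*}
and the expected number of switches is at least this quantity minus one.
\end{theorem}
\begin{proof}
Split the horizon into $M$ phases of length at least $\lfloor T/M\rfloor$. In each phase exactly two experts are awake, and they are awake in no other phase. We generate the phases independently. Fix one of length $n$, and call its experts $+1$ and $-1$.

Let $\rho=1/(64C^2)$, so that $\rho n\geq1$. Let $s_0$ be a uniform sign. For $t\geq1$, let $s_t$ be a fresh uniform sign with probability $\rho$, and let $s_t=s_{t-1}$ otherwise. For $h=\pm1$ put
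\begin{align*}
f_t(h)=\frac{1-hs_{t-1}}2,\qquad g_t(h)=\frac{h(s_{t-1}-s_t)}2.
\end{align*}
The excesses telescope, so (A2) holds with $B=1$. Given $s_0,\ldots,s_{t-1}$, the choice $h_t$ is independent of $s_t$, and the mean of $g_t(h)$ is $\rho(1/2-f_t(h))$. The better expert has total loss $(n-|S|)/2$, where $S=\sum_{t=0}^{n-1}s_t$. The regret guarantee therefore implies
\begin{align*}
\E\Big[\sum_{t=1}^ng_t(h_t)\Big]=\rho\Big(\frac n2-\E\Big[\sum_{t=1}^nf_t(h_t)\Big]\Big)\geq\rho\Big(\frac{\E|S|}2-C\sqrt n\Big).
\end{align*}
The resampling times cut $s_0,\ldots,s_{n-1}$ into $R$ runs with independent uniform signs, where $\E[R]\leq1+\rho n\leq2\rho n$. The squared lengths of the runs sum to at least $n^2/R$. For independent uniform signs $\xi_j$, the Khintchine inequality~\cite{szarek} states that $\E|\sum_ja_j\xi_j|\geq(\sum_ja_j^2/2)^{1/2}$. Together with Jensen's inequality, it gives $\E|S|\geq\E[n/\sqrt{2R}]\geq\frac12\sqrt{n/\rho}=4C\sqrt n$.

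So the phase contributes at least $\rho C\sqrt n=\sqrt n/(64C)$. We sum over the phases and fix a sequence that attains at least the average. Finally, each maximal stretch of rounds spent on one expert contributes at most $1$ to $\sum_tg_t(h_t)$, which proves the claim about switches.\qed
\end{proof}

Taking $C$ polylogarithmic shows that, among learners with sleeping regret $\widetilde O(\sqrt{T_h})$, Theorems~\ref{thm:main} and~\ref{thm:switch} are optimal up to logarithmic factors when $K\geq2N$. The same holds for Corollary~\ref{cor:fixed} for every fixed $K\geq2$.

\section{Bandit Sleeping Regret Minimization}

We now let the learner draw $h_t$ from $\p_t$ and observe only $f_t(h_t)$ and $g_t(h_t)$. The adversary may use the earlier draws, as long as (A1) and (A2) hold on every path. In this section the regret and the violation are defined with $f_t(h_t)$ and $g_t(h_t)$ in place of $\p_t^\top\fv_t$ and $\p_t^\top\gv_t$.

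We use implicit exploration~\cite{knvm,neu}. Its estimates are biased downward, so the estimated queues stay short even for experts that are rarely played. A copy with a large rate needs a large bias, and so we retire it once its expert has been awake for long enough. Fix $\epsilon\in(0,1)$ and put
\begin{align*}
\Lambda=\ln\frac{4KT}\epsilon,\quad\beta=\sqrt{\frac{N\Lambda}{KT}},\quad B'=B+\frac{2\Lambda}\beta,\quad k=L,\quad\kappa=\frac1{24kB'}.
\end{align*}
\textbf{BanditSLEWA} is SLEWA with the following changes.
\begin{enumerate}
\item Expert $h$ has the copies $j=0,\ldots,\lceil\log_2T\rceil$, with $\eta_{h,j}=K^{-3/4}2^{-j/2}$ and $\pi_i=\eta_i/|\I|$. Copy $(h,j)$ is live if $h\in A_t$ and $n_t(h)\leq2^j$, where $n_t(h)=|\{s\leq t:h\in A_s\}|$.
\item With $\gamma_t=\max_{i\in\I_t}\eta_i$, the updates use the estimates
\begin{align*}
\widehat f_t(h)=\frac{f_t(h)\mathbf 1\{h_t=h\}}{p_t(h)+\gamma_t},\qquad
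\widehat g_t(h)=\frac{(1+g_t(h))\mathbf 1\{h_t=h\}}{p_t(h)+\beta}-1.
\end{align*}
\item The damping in round $t$ is $\delta_t=576k^2\kappa/(p_t(h_t)+\beta)$.
\item If $Q_t(h)>B'$ for some $h\in A_t$, the algorithm gives up and plays uniformly on the awake experts from round $t$ on.
\end{enumerate}

\begin{theorem}\label{thm:bandit}
With probability at least $1-\epsilon$, BanditSLEWA has
\begin{align*}
\Reg_T(h)&=O\big(\Lambda K^{3/4}\sqrt{T_h}\big)\quad\text{for every }h,\text{ and}\\
\Vio_T&=O\big(\Lambda^{5/2}\sqrt{KNT}+\Lambda^2NB\big).
\end{align*}
\end{theorem}
The proof is given in Appendix~\ref{app:bandit}. The regret again does not depend on $N$ or $B$, and the horizon enters it only through a logarithm.

\section{Conclusions and Future Works}

We showed that the secondary loss of Blum and Shao can be controlled at no cost in the order of the sleeping regret, and that the same holds for the number of switches. In both cases the damping of the multiplier pays for the constraint, and a concave bonus keeps the multiplier out of the regret.

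Several finer questions remain. Our bounds match only up to logarithmic factors. For $K$ between a constant and $N$, we do not know whether violation $\mathrm{poly}(K)\cdot\widetilde O(\sqrt T+NB)$ is attainable. We also do not know whether the factor $K^{3/4}$ in Theorem~\ref{thm:bandit} is necessary.

\appendix

\section{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

We may assume $B,N\leq T$. A \textit{segment} is a maximal interval within a phase on which $A_t$ is constant. By (A1) there are at most $KN$ segments. For each nonempty $A\subseteq[K]$ we run a separate instance of SLEWA on the rounds with $A_t=A$. Each instance has one phase and horizon $T'=T+KN\lceil B\rceil$.

After each segment, we feed the corresponding instance $\lceil B\rceil$ artificial rounds with $f\equiv0$ and $g\equiv-1$. These empty its queues, so the queues never exceed $B$ and its input satisfies (A2). We complete each input to length $T'$ with zero losses. Artificial rounds contribute nothing to the regret or to $W_h$. Summing Theorem~\ref{thm:main} over the fewer than $2^K$ instances gives the regret bound, since $\ln T'=O(\ln T)$.

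Now fix an interval $I$. The real rounds of one instance that fall in $I$, together with the artificial rounds between them, form an interval of its input. Removing an artificial round raises the total excess by $1$. Hence
\begin{align*}
\Vio_T\leq O\big(\sqrt{T'\ln T}+B\ln T\big)+KN\lceil B\rceil.
\end{align*}
The claim follows from $\sqrt{T'\ln T}\leq\sqrt{T\ln T}+\ln T+KN\lceil B\rceil$.

For switching, we use the algorithm of Theorem~\ref{thm:switch} for each set $A$, with no artificial rounds between segments, and we couple consecutive draws within each segment. Each instance causes $O(\sqrt{T\ln T})$ expected switches, and the ends of the segments cause at most $KN$ more.\qed

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

\textit{Concentration.} We follow the argument of~\cite{neu}. Let $\chi$ be an indicator with mean $p>0$, let $y\in[0,1]$ and $0<a\leq a'$, and put $\widehat y=y\chi/(p+a')$. Then
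\begin{align}\label{eqn:ix}
e^{a\widehat y}\leq\frac1{1-a\widehat y}\leq1+\frac{ay\chi}p,\qquad\text{so}\qquad
\E\big[e^{a\widehat y}\big]\leq\E\Big[\frac1{1-a\widehat y}\Big]\leq e^{ay}.
\end{align}
Next, if $a>0$ is fixed before $h_t$ is drawn, then $Y=a/(p_t(h_t)+a)$ lies in $[0,1]$ and has conditional mean at most $Ka$. Since $e^Y\leq1+2Y$, the conditional mean of $e^Y$ is at most $e^{2Ka}$.

A nonnegative supermartingale that starts at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. We apply this to $|\I|+KT+K+1\leq4KT$ supermartingales. With probability at least $1-\epsilon$, the following hold for all copies $i=(h,j)$, all $t$ and all intervals $I$:
\begin{align}
-\sum_{s\leq t:\,i\in\I_s}\ln\big(1-\eta_i\widehat f_s(h)\big)&\leq\eta_i\sum_{s\leq t:\,i\in\I_s}f_s(h)+\Lambda,\label{eqn:e1}\\
\sum_{s\in I:\,h\in A_s}\big(\widehat g_s(h)-g_s(h)\big)&\leq\frac{2\Lambda}\beta,\label{eqn:e2}\\
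\sum_{s:\,h\in A_s}\frac{\gamma_s}{p_s(h_s)+\gamma_s}&\leq2K\sum_{s:\,h\in A_s}\gamma_s+\Lambda,\label{eqn:e3}\\
Z:=\sum_{s=1}^T\frac1{p_s(h_s)+\beta}&\leq2KT+\frac\Lambda\beta.\label{eqn:e4}
\end{align}
Here (\ref{eqn:e1}) uses (\ref{eqn:ix}) with $a=\eta_i\leq\gamma_s=a'$. Inequality (\ref{eqn:e2}) uses it with $y=(1+g_s(h))/2$ and $a=a'=\beta$, once for each expert and each left endpoint. We work on this event from now on.

\medskip\noindent\textit{Hypotheses of Lemma~\ref{lem:pot}.} By (A2) and (\ref{eqn:e2}), the queues of awake experts never exceed $B'$. So the algorithm never gives up, and $\kappa Q_t(h)\leq1/(24k)$. The live sets shrink within each phase, and the last copy of an awake expert is always live. Put $\bar f_t=\p_t^\top\widehat\fv_t\in[0,1]$. For live $i=(h,j)$,
\begin{align}\label{eqn:factor}
1+\eta_i\big(\bar f_t-\widehat f_t(h)\big)\geq(1+\eta_i\bar f_t)\big(1-\eta_i\widehat f_t(h)\big)>0.
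\end{align}

It remains to check (\ref{eqn:cond}). Let $t$ and $t+1$ lie in the same phase, and write $p=p_t(h_t)$ and $z=[p-p_{t+1}(h_t)]_+$. Then $(\p_t-\p_{t+1})^\top\widehat\gv_t\leq2z/(p+\beta)$. Since $\beta\geq(KT)^{-1/2}$, we have $\beta^{1/k}\geq1/3$. So on $(0,p]$ the second derivative of $x^{1+1/k}/(48k)$ is at least
\begin{align*}
\frac{(p+\beta)^{1/k-1}}{48k^2}\geq\frac1{144k^2(p+\beta)}.
\end{align*}
Keeping only coordinate $h_t$ of $D$ gives $\frac12D(\p_{t+1},\p_t)\geq z^2/(576k^2(p+\beta))$. Therefore
\begin{align*}
\kappa(\p_t-\p_{t+1})^\top\widehat\gv_t\leq\frac{576k^2\kappa^2+z^2/(576k^2)}{p+\beta}\leq\kappa\delta_t+\tfrac12D(\p_{t+1},\p_t),
\end{align*}
which gives (\ref{eqn:cond}) whenever $\lambda_{t+1}\neq1/T$. Thus Lemma~\ref{lem:pot} applies. Since $|\I|\leq KT$ and $1/\eta_i\leq K\sqrt{2T}$, we have $c_i\leq1+2\Lambda/\eta_i$.

\medskip\noindent\textit{Regret.} Fix $h$ and take $i=(h,\lceil\log_2T_h\rceil)$. This copy is live exactly when $h$ is awake, and $\sqrt{T_h}\leq1/\eta_i\leq K^{3/4}\sqrt{2T_h}$. By (\ref{eqn:factor}) and (\ref{eqn:e1}),
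\begin{align*}
c_i\geq X_T(i)\geq\sum_{t:\,h\in A_t}\big(\bar f_t-f_t(h)\big)-\eta_iT_h-\frac\Lambda{\eta_i}.
\end{align*}
Also $f_t(h_t)-\bar f_t\leq\gamma_t/(p_t(h_t)+\gamma_t)$. Together with (\ref{eqn:e3}), this yields
\begin{align*}
\Reg_T(h)\leq1+\frac{3\Lambda}{\eta_i}+\eta_iT_h+\Lambda+2K\sum_{t:\,h\in A_t}\gamma_t.
\end{align*}
Let $\nu_t=\min_{h'\in A_t}n_t(h')$, so that $\gamma_t\leq K^{-3/4}/\sqrt{\nu_t}$. For every $x$, at most $Kx$ rounds have $\nu_t\leq x$. Hence the $s$th smallest of the values $\nu_t$ is at least $s/K$, and the sum of $1/\sqrt{\nu_t}$ over any $T_h$ rounds is at most $2\sqrt{KT_h}$. The last term above is thus at most $4K^{3/4}\sqrt{T_h}$, and the regret bound follows.

\medskip\noindent\textit{Violation.} If $\beta>1$, then $\sqrt{\Lambda KNT}>T$ and there is nothing to prove. Otherwise $\Lambda/\beta=\beta KT/N\leq KT$, and (\ref{eqn:e4}) gives $Z\leq3KT$. By (\ref{eqn:factor}) and (\ref{eqn:e1}), every score satisfies $X_{t-1}(i)\geq-T-\Lambda/\eta_i$. Lemma~\ref{lem:pot} then gives $\lambda_t\leq2(1+T+3\Lambda K\sqrt{2T})$, so $\ln(T\lambda_t)=O(\Lambda)$.

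We have $\p_t^\top\widehat\gv_t\leq1$ and $g_t(h_t)-\p_t^\top\widehat\gv_t\leq2\beta/(p_t(h_t)+\beta)$. Telescoping within each phase as in (\ref{eqn:tele}), we obtain
\begin{align*}
\Vio_T\leq N\Big(\frac{O(\Lambda)}\kappa+1\Big)+(576k^2\kappa+2\beta)Z.
\end{align*}
Since $k\leq\Lambda$, the first term is $O(\Lambda^2NB')=O(\Lambda^2NB+\Lambda^{5/2}\sqrt{KNT})$. Since $k^2\kappa\leq\beta/48$, the second is $O(\beta KT)=O(\sqrt{\Lambda KNT})$.\qed

\end{document}
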